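\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\E}}
\DeclareMathOperator{\tr}{tr}

\title{Energy Instead of Tracking: A Short Convergence Proof for Importance-Sampled Low-Rank Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank optimizers save memory in language model training by keeping their state in a subspace that is refreshed periodically. SARA, due to Zhang et al., draws this subspace at random from the singular vectors of a mini-batch gradient. Its convergence theorem for momentum SGD was obtained by tracking the distance between the momentum and the gradient. That distance is not small, and it must be estimated delicately across refreshes. We give a short, self-contained proof that does not use it. An energy inequality, valid for arbitrary orthogonal projections, bounds the momenta. Comparing two momenta half a period apart then bounds the gradients. This recovers the theorem with its original hyperparameters and rate. The same proof, with other hyperparameters, improves the factors $\delta^{-2.5}$ and $\delta^{-1.75}$ in the rate to $\delta^{-1}$, where $\delta$ is the smallest sampling probability.
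\end{abstract}

\section{Introduction}\label{sec:intro}

Optimizer states take up much of the memory needed to pretrain a large language model. GaLore \cite{galore} shrinks them by projecting each layer's gradient onto its leading singular vectors, which are recomputed every $\tau$ steps. He et al.\ \cite{golore} showed that gradient noise can keep this method from converging. They also proved that momentum SGD (MSGD) does converge in uniformly random subspaces, a method they call GoLore. Zhang et al.\ \cite{sara} proposed SARA, which samples singular vectors with weights proportional to the singular values. Their main theorem \cite[Theorem 3.4]{sara} states that MSGD with SARA satisfies
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2
=\mathcal O\left(\frac{L\Delta}{\delta^{2.5}T}+\sqrt{\frac{L\Delta\sigma^2}{\delta^{3.5}T}}\right).
\end{equation}
Here $L$ is the smoothness constant, $\Delta$ is the initial optimality gap, $\sigma^2$ bounds the noise, and every singular vector is selected with probability at least $\delta$.

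The only proof of \eqref{eq:rate} that we know is the one in \cite{sara}, which adapts that of \cite{golore}. It derives a recursion for the error between momentum and gradient in three separate cases. It sums the cases with the help of a lemma comparing gradients at different times, and it refers to \cite{golore} for the concluding descent argument. Nearly all of this effort goes into the error recursion, which leads to our question:
\begin{center}
{\it Can convergence be proved without showing that the momentum tracks the gradient?}
\end{center}

It can. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:rate}, for the same algorithm, hyperparameters and range of $T$, from the sampling property of SARA and two short inequalities (Lemmas~\ref{lem:energy} and~\ref{lem:period}). There is no case analysis and no parameter to tune inside the proof. Beyond elementary inner-product inequalities, we use only the quadratic upper bound for smooth functions.
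\item The argument needs just two conditions on the hyperparameters, and neither involves $\delta$ (Theorem~\ref{thm:general}). It therefore also gives the better rate $\mathcal O\big(\delta^{-1}(L\Delta/T+\sqrt{L\Delta\sigma^2/T})\big)$, with hyperparameters that can be set without knowing $\delta$.
\end{itemize}
Throughout, $L$-smoothness has its usual meaning, which is the one stated in \cite{golore} and used in the proof in \cite{sara}. The assumption is printed in \cite{sara} in a layer-by-layer form. We show that the theorem would be false if that wording were taken literally.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} defines the algorithm. Section~\ref{sec:method} explains the approach and states the results. Section~\ref{sec:related} describes earlier work, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the complete proof, Appendix~\ref{app:smooth} treats the wording of the smoothness assumption, and Appendix~\ref{app:limits} lists limitations.

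\section{Preliminaries}\label{sec:prelim}

This section fixes notation and recalls the algorithm analyzed in \cite{sara}. The objective $f$ is defined on $\R^{m\times n_1}\times\dots\times\R^{m\times n_N}$, with one factor per layer and $m\le n_l$. We give this space the Frobenius inner product, summed over layers, and write $\|\cdot\|$ for its norm. The starting point $x_0$ is fixed, and $\Delta:=f(x_0)-\inf f\in(0,\infty)$.

At iteration $t$, the gradient is $g_t:=\nabla f(x_t)$ and the mini-batch gradient is $G_t=g_t+\xi_t$. A second subscript, as in $G_{t,l}$, selects a layer. The $\sigma$-algebra $\F_t$ contains all randomness drawn before iteration $t$. For a random vector $Z$ we write
\[
\rms{Z}:=(\E\|Z\|^2)^{1/2}.
\]
This is the norm of the inner product $\E\ip{Y}{Z}$, so the triangle and Cauchy--Schwarz inequalities apply to it.

\paragraph{Subspace Selection in SARA.}
A \emph{refresh time} is a multiple $s$ of $\tau$, and its \emph{period} is $\{s,\dots,s+\tau-1\}$. At time $s$, each layer computes an orthonormal basis $u_{l,1},\dots,u_{l,m}$ of left singular vectors of $G_{s,l}$. It draws a set $\mathcal I_l$ of $r$ indices without replacement, using the singular values as weights. Throughout the period, $P_{t,l}\in\R^{m\times r}$ has the columns $u_{l,i}$ with $i\in\mathcal I_l$. We write $\Pi_t$ for the orthogonal projection that multiplies layer $l$ by $P_{t,l}P_{t,l}^\top$.

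As in \cite{sara}, the rate depends on the smallest selection probability. Precisely, $\delta\in(0,1]$ is a constant such that, at every refresh time $s$, almost surely
\begin{equation}\label{eq:delta}
\mathbb P(i\in\mathcal I_l\mid\F_s,G_s)\ge\delta\qquad\text{for all $i\in[m]$ and $l\in[N]$}.
\end{equation}

\paragraph{Update Rules of MSGD with Momentum Re-projection.}
Let $\eta>0$ be the learning rate and $\beta\in(0,1]$ the momentum parameter, and put $q:=1-\beta$. Starting from $M_{-1}=0$, the algorithm sets
\begin{equation}\label{eq:update}
M_t=\Pi_t(qM_{t-1}+\beta G_t),\qquad x_{t+1}=x_t-\eta M_t .
\end{equation}
An implementation stores the momentum through its $r\times n_l$ coordinates $P_{t,l}^\top M_{t,l}$. Our $\beta$ and $M_t$ are the $\beta_1$ and $\widetilde M^{(t)}$ of \cite[Appendix A]{sara}.

\section{Methodology}\label{sec:method}

We first explain why the tracking argument is laborious (Section~\ref{sub:tracking}), then describe its replacement (Section~\ref{sub:idea}), and finally state the results (Section~\ref{sub:results}).

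\subsection{The Cost of Tracking the Gradient}\label{sub:tracking}

The error $M_t-g_t$ contains the whole component of $g_t$ outside the subspace. In expectation, that component may carry a fraction $1-\delta$ of $\|g_t\|^2$. A descent argument based on $\|g_t\|^2-\|M_t-g_t\|^2$ thus has a relative margin of only about $\delta$. The drift within a period and the disturbance at each refresh must both fit inside this margin. This is why the proofs in \cite{golore,sara} tune Young's inequality to $\delta$ and treat refresh steps separately. It is also why they require $\beta\tau\gtrsim1/\delta$ and $L\eta\tau\lesssim\sqrt\delta$.

\subsection{From Small Momenta to Small Gradients}\label{sub:idea}

Think of $f$ as potential energy and of $\|M_t\|^2$, suitably scaled, as kinetic energy. A projection can only remove kinetic energy. The usual energy balance therefore shows that the momenta are small on average, however the subspaces are chosen.

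It remains to see that small momenta force small gradients. Suppose for a moment that there is no noise and that the gradient equals $g_s$ throughout a period. For two times $t$ and $t+h$ in that period we then have
\[
M_{t+h}-q^hM_t=(1-q^h)\,\Pi_sg_s,
\]
whatever momentum was inherited from the previous period. If $h$ is half a period, then $q^h$ is negligible, so the two momenta cannot both be much smaller than $\Pi_sg_s$. In the actual proof we take the inner product with $\Pi_sg_s$. The noise then vanishes in expectation, and the change in the gradient is itself bounded by the momenta. The parameter $\delta$ enters once, when we pass from $\Pi_sg_s$ to $g_s$.

\subsection{Convergence of SARA}\label{sub:results}

\begin{assumption}[$L$-smoothness]\label{ass:smooth}
There is $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.
\end{assumption}

\begin{assumption}[Centered noise with bounded variance]\label{ass:noise}
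For all $t$, we have $\E[\xi_t\mid\F_t]=0$ and $\E\|\xi_t\|^2\le\sigma^2$.
\end{assumption}

Both assumptions are in force for the rest of this section. Assumption~\ref{ass:noise} is implied by \cite[Assumption 3.2]{sara}, where the noise is centered, independent and bounded almost surely.

The first lemma is the sampling property, equivalent to \cite[Lemma 3.3]{sara} summed over layers. We reprove it below. The other two lemmas are the two steps of Section~\ref{sub:idea}.

\begin{lemma}[Sampling, proved in Appendix~\ref{app:proofs}]\label{lem:sampling}
At every refresh time $s$, we have $\rms{\Pi_sg_s}^2\ge\delta\rms{g_s}^2$.
\end{lemma}

\begin{lemma}[Energy bounds the momenta, proved in Appendix~\ref{app:proofs}]\label{lem:energy}
For every $n\ge1$,
\[
(1-L\eta)\sum_{t=0}^{n-1}\rms{M_t}^2\le\frac{2\Delta}{\eta}+n\beta\sigma^2 .
\]
\end{lemma}

\begin{lemma}[Momenta bound the gradients, proved in Appendix~\ref{app:proofs}]\label{lem:period}
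If $\beta\tau\ge20$ and $L\eta\tau\le1/5$, then every period $J$ satisfies
\[
\sum_{t\in J}\rms{g_t}^2\le\frac7\delta\sum_{t\in J}\rms{M_t}^2 .
\]
\end{lemma}

Chaining the last two lemmas gives a bound for general hyperparameters.

\begin{theorem}[Convergence of MSGD with SARA]\label{thm:general}
If $\beta\tau\ge20$ and $L\eta\tau\le1/5$, then for every integer $K\ge1$,
\[
\frac1{K\tau}\sum_{t=0}^{K\tau-1}\E\|\nabla f(x_t)\|^2\le\frac{16\Delta}{\delta\eta K\tau}+\frac{8\beta\sigma^2}{\delta}.
\]
\end{theorem}

This contains \cite[Theorem A.5]{sara}. That result has $32/3$ in place of $8$, and its hypotheses include the stronger conditions $\beta\tau\ge64/(3\delta)$ and $L\eta\tau\le\sqrt{3\delta/80}$.

The main theorem follows by substitution. We write $d$ where the hyperparameters of \cite{sara} have $\delta$, so that one calculation gives both the original rate and the improved one.

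\begin{theorem}[Convergence complexity of MSGD with SARA]\label{thm:main}
Let $d\in(0,1]$ and $T\ge2+128/(3d)+(128\sigma)^2/(9\sqrt dL\Delta)$. Set
\begin{gather*}
\beta=\left(1+\sqrt{\frac{d^{3/2}\sigma^2T}{L\Delta}}\right)^{-1},\qquad
\tau=\left\lceil\frac{64}{3d\beta}\right\rceil,\\
\eta=\left(4L+\sqrt{\frac{80L^2}{3d\beta^2}+\frac{80\tau^2L^2}{3d}}+\sqrt{\frac{16\tau L^2}{3\beta}}\right)^{-1}.
\end{gather*}
Then, with an absolute implied constant,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2
=\mathcal O\left(\frac1\delta\left(\frac{L\Delta}{d^{3/2}T}+\sqrt{\frac{L\Delta\sigma^2}{d^{3/2}T}}\right)\right).
\]
In particular, $d=\delta$ gives \eqref{eq:rate}, which is Theorem 3.4 of \cite{sara}. The choice $d=1$ gives the rate $\mathcal O\big(\delta^{-1}(L\Delta/T+\sqrt{L\Delta\sigma^2/T})\big)$.
\end{theorem}

The sampling rule is used only through Lemma~\ref{lem:sampling}. For GoLore that lemma holds with $\delta=r/m$, because $\E[\Pi_s\mid\F_s]=(r/m)I$. Hence the same proof gives, and likewise improves, the GoLore rate of \cite{golore} quoted in \cite[Theorem 3.5]{sara}.

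\section{Related Work}\label{sec:related}

\paragraph{Convergence of Subspace Optimizers.}
SARA, its sampling lemma and the statement \eqref{eq:rate} are due to \cite{sara}. The hyperparameters and the tracking analysis of momentum re-projection come from \cite{golore}. Other analyses concern modified algorithms. FedSLoP \cite{fedslop} unrolls the momentum over a round and compares it with the gradient at the start of the round, as we do in Lemma~\ref{lem:period}. There the momentum restarts from zero in each round, and the projector is independent of the data. Subspace-Momentum \cite{nguyen} and SMRC \cite{smrc} add the discarded part of the gradient to the update. SMRC is analyzed through a virtual iterate, and it resets the momentum and corrects the iterate at each refresh. In \eqref{eq:update} the discarded part is lost, the momentum is carried over, and the projector depends on the current noise.

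\paragraph{Energy Methods for Momentum.}
Adding kinetic energy to the objective is a classical way to study Polyak's heavy ball method \cite{polyak}. Stochastic versions appear in \cite{gadat} and, with projection of the iterates onto a fixed convex set, in \cite{mai}. Lemma~\ref{lem:energy} is an estimate of this known kind. The closest precedent for our overall plan is Liang et al.\ \cite{liang}. In continuous time and without noise, they show that the energy decreases for any smoothly varying projector. They then obtain asymptotic stationarity from LaSalle's invariance principle under a nondegeneracy condition. Lemma~\ref{lem:period} supplies a quantitative counterpart of that second step for the discrete stochastic algorithm.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for SARA follows from two facts: energy dissipation makes the momenta small, and within one period the momenta control the gradients. Neither fact requires an estimate of how much momentum a refresh destroys. Dropping that estimate shortens the proof, removes $\delta$ from the conditions on the hyperparameters, and lowers the dependence of the rate on $\delta$ to a single factor $1/\delta$.

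\appendix
\section*{Appendix}

\section{Proof Details}\label{app:proofs}

All random vectors below have finite second moments. This follows by induction on $t$ from \eqref{eq:update}, Assumption~\ref{ass:noise} and $\|g_t\|\le\|g_0\|+L\|x_t-x_0\|$.

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Condition on $\F_s$ and $G_s$, which fixes $g_s$ and the bases $(u_{l,i})_{i\in[m]}$. We have
\[
\|\Pi_sg_s\|^2=\sum_{l,i}\mathbf 1\{i\in\mathcal I_l\}\,\|u_{l,i}^\top g_{s,l}\|^2 .
\]
Each indicator has conditional mean at least $\delta$ by \eqref{eq:delta}, and without the indicators the sum is $\|g_s\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Since $M_t$ is an orthogonal projection of $qM_{t-1}+\beta\xi_t+\beta g_t$,
\[
\|M_t\|^2=\ip{M_t}{qM_{t-1}+\beta\xi_t}+\beta\ip{M_t}{g_t}.
\]
Applying $2\ip ab\le\|a\|^2+\|b\|^2$ to the first inner product gives
\[
\|M_t\|^2\le\|qM_{t-1}+\beta\xi_t\|^2+2\beta\ip{M_t}{g_t}.
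\]
The first term on the right does not involve $\Pi_t$. By Assumption~\ref{ass:noise} and $q^2\le q$, its mean is at most $q\rms{M_{t-1}}^2+\beta^2\sigma^2$. Take expectations, sum over $t<n$ using $M_{-1}=0$, and divide by $\beta=1-q$:
\begin{equation}\label{eq:kinetic}
\sum_{t<n}\rms{M_t}^2\le n\beta\sigma^2+2\,\E\sum_{t<n}\ip{M_t}{g_t}.
\end{equation}
Smoothness gives $f(x_{t+1})\le f(x_t)-\eta\ip{M_t}{g_t}+\frac12L\eta^2\|M_t\|^2$, which telescopes to
\[
2\sum_{t<n}\ip{M_t}{g_t}\le\frac{2\Delta}\eta+L\eta\sum_{t<n}\|M_t\|^2 .
\]
Substituting this into \eqref{eq:kinetic} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:period}]
Let $s$ be the first time in $J$, and put
\[
v:=\Pi_sg_s,\qquad A:=\frac1\tau\sum_{t\in J}\rms{M_t},\qquad h:=\lfloor\tau/2\rfloor .
\]
By smoothness and the triangle inequality,
\begin{equation}\label{eq:drift}
\rms{g_t-g_s}\le L\eta\tau A\le A/5\qquad\text{for all }t\in J.
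\end{equation}

Let $t\in J$ with $t>s$. Since $\Pi_tv=v$, the update \eqref{eq:update} gives $\ip v{M_t}=q\ip v{M_{t-1}}+\beta\ip v{G_t}$. The vector $v$ is $\F_t$-measurable, so $\E\ip v{\xi_t}=0$. Also $\ip v{g_s}=\|v\|^2$. By Cauchy--Schwarz and \eqref{eq:drift}, the numbers $c_t:=\E\ip v{M_t}$ therefore satisfy
\[
c_t-qc_{t-1}=\beta\,\E\ip v{g_t}\ge\beta\rms v\big(\rms v-A/5\big).
\]
Now let $s\le t<s+h$, so that $t+h\in J$. Iterating the last inequality $h$ times gives
\[
(1-q^h)\rms v\big(\rms v-A/5\big)\le c_{t+h}-q^hc_t\le\rms v\big(\rms{M_{t+h}}+\rms{M_t}\big).
\]
Sum over these $h$ values of $t$, for which the pairs $\{t,t+h\}$ are disjoint, and cancel $\rms v$:
\[
h(1-q^h)\big(\rms v-A/5\big)\le\tau A .
\]
(This holds trivially if $\rms v=0$.) From $\tau\ge\beta\tau\ge20$ we get $h\ge0.475\,\tau$ and $q^h\le e^{-\beta h}\le e^{-9}$. Hence $h(1-q^h)\ge\tau/2.2$, and so $\rms v\le2.4A$. By Lemma~\ref{lem:sampling} and \eqref{eq:drift}, every $t\in J$ satisfies
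\[
\rms{g_t}\le\frac{\rms v}{\sqrt\delta}+\frac A5\le\frac{2.6A}{\sqrt\delta}.
\]
Square and sum over $J$, using $2.6^2<7$ and $\tau A^2\le\sum_{t\in J}\rms{M_t}^2$.
\end{proof}

Because $\Pi_s$ is computed from $G_s$, the projected noise $\Pi_s\xi_s$ need not have mean zero. None of the proofs above requires it to.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The hypotheses give $L\eta\le1/100$, so $7/(1-L\eta)\le8$. Sum Lemma~\ref{lem:period} over the first $K$ periods and apply Lemma~\ref{lem:energy} with $n=K\tau$:
\begin{equation}\label{eq:total}
\sum_{t<K\tau}\rms{g_t}^2\le\frac8\delta\left(\frac{2\Delta}\eta+K\tau\beta\sigma^2\right).
\end{equation}
Dividing by $K\tau$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The definitions give $\tau\ge\beta\tau\ge20$, and therefore
\[
\frac1{L\eta\tau}=\frac4\tau+\sqrt{\frac{80}{3d}\left(1+\frac1{(\beta\tau)^2}\right)}+\sqrt{\frac{16}{3\beta\tau}}\ \in\ \left[5,\frac6{\sqrt d}\right].
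\]
So the hypotheses of Theorem~\ref{thm:general} hold. The lower bound on $T$ gives
\[
\tau\le\left(1+\frac{64}{3d}\right)+\frac{64}3\sqrt{\frac{\sigma^2T}{\sqrt dL\Delta}}\le\frac T2+\frac T2=T .
\]
Let the algorithm finish its last period, that is, take $K=\lceil T/\tau\rceil$. Then $T\le K\tau\le2T$, and \eqref{eq:total} yields
\[
\frac1T\sum_{t<T}\rms{g_t}^2\le\frac{16}\delta\left(\frac\Delta{\eta T}+\beta\sigma^2\right).
\]
Finally, $\tau\le23/(d\beta)$ gives $1/\eta\le6L\tau/\sqrt d\le138L/(d^{3/2}\beta)$. By the definition of $\beta$,
\[
\frac\Delta{\eta T}\le138\left(\frac{L\Delta}{d^{3/2}T}+\sqrt{\frac{L\Delta\sigma^2}{d^{3/2}T}}\right)
\qquad\text{and}\qquad
\beta\sigma^2\le\sqrt{\frac{L\Delta\sigma^2}{d^{3/2}T}}.\qedhere
\]
\end{proof}

\section{The Smoothness Assumption}\label{app:smooth}

This section is not part of the convergence proof. Assumption 3.1 of \cite{sara} states the bound $\|\nabla_lf(x)-\nabla_lf(y)\|\le L\|x-y\|$ only for points $x,y$ that agree outside layer $l$. For $N=1$ this is Assumption~\ref{ass:smooth}. For $N>1$, Lemma A.4 of \cite{sara} applies the Lipschitz bound to the full gradient at consecutive iterates, which can differ in every layer. That step uses Assumption~\ref{ass:smooth}, which is also Assumption 2 of \cite{golore}. No proof can make do with the layerwise condition alone.

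\begin{proposition}
If Assumption~\ref{ass:smooth} is replaced by the layerwise condition, then \eqref{eq:rate} can fail for the prescribed hyperparameters, even if the implied constant may depend on $f$ and $N$.
\end{proposition}

\begin{proof}
Take $N$ layers of size $2\times2$, rank $r=1$, and exact gradients, so that $\sigma=0$. Let $w(x)$ be the sum of the traces of the layers. Put $f=\frac L4w^2$, and start from a point with $w(x_0)\ne0$. Then $\nabla_lf=\frac L2wI_2$. Adding $H$ to layer $l$ changes this matrix by $\frac L{\sqrt2}|\tr H|\le L\|H\|$ in norm, so the layerwise condition holds.

As long as $w\ne0$, the two singular values in each layer are equal and positive, so $\delta=1/2$. The prescribed hyperparameters are $\beta=1$, $\tau=43$ and $\eta=c/L$, where $c>0$ depends on neither $N$ nor $T$. Each $P_{t,l}P_{t,l}^\top$ has trace one, so
\[
w(x_{t+1})=(1-cN/2)\,w(x_t).
\]
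For $N\ge6/c$, the value $|w(x_t)|$ at least doubles at every step. Since $\|\nabla f\|^2=NL^2w^2/2$, the left side of \eqref{eq:rate} tends to infinity with $T$, while the right side tends to zero.
\end{proof}

\section{Limitations}\label{app:limits}

Like the theorem of \cite{sara}, our results concern MSGD and do not cover the Adam variants used in that paper's experiments. They also require a uniform bound $\delta>0$ in \eqref{eq:delta}, which singular-value weights do not guarantee when a mini-batch gradient is rank deficient or arbitrarily close to it. We do not claim that the factor $1/\delta$ is optimal.

\end{document}
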